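\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\overline{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\Large\textbf{Sharp Value-at-Risk Bounds under Matroid Exclusivity for Decreasing Densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
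\maketitle

\begin{abstract}
We determine the worst-case Value-at-Risk (VaR) of a sum of non-negative losses with given marginals when the set of lines that claim must be independent in a matroid. Joint exclusivity, caps on the number of claims and hierarchical caps are special cases. The marginals may all differ. We assume that their densities are non-increasing beyond the VaR level, and that this level is at least an explicit value, which for a single cap does not exceed the largest claim probability. The worst case is then the value of a finite-dimensional convex--concave programme. Without the restriction on the level, the problem is NP-hard even for uniform severities. For severities with non-increasing densities on the whole half-line, we also find the best-case VaR at every level and decide when an exclusive portfolio can have a constant total. The worst-case formula and the constant-total criterion hold for all such severities if and only if the admissible claim patterns form a matroid or contain at most two lines each. These results address a problem left open by \citet{Mohammed}. They extend the Wang--Wang theorem on joint mixability and the sharpness of the convolution bound for decreasing densities, and the proofs rely on neither.

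\medskip
\noindent\textit{Key words and phrases}: joint exclusivity; Value-at-Risk; dependence uncertainty; matroid; joint mixability; convolution bound; largest claims reinsurance.
\end{abstract}

\section{Introduction}

The capital held against an insurance portfolio is commonly a quantile of its aggregate loss $S=X_1+\dots+X_n$. If only the marginal distributions $F_1,\dots,F_n$ are known, this quantile, the Value-at-Risk (VaR), can only be bounded. The best possible bounds for two risks are due to \citet{Makarov} and \citet{Ruschendorf}. For many risks the problem is NP-hard \citep{KF}, and exact solutions require assumptions on the marginals.

The most useful assumption is that the densities decrease in the tail, as they do for the Pareto, lognormal, gamma and Weibull laws. Under it, identical marginals were treated by \citet{WW11} and \citet{WPY}. Heterogeneous marginals were treated by \citet{JHW}, using a system of implicit differential equations and the theorem of \citet{WW16}, which says when decreasing densities can be coupled to have a constant sum. \citet{BLLW} then showed that the worst-case VaR at level $\alpha$ equals the \emph{convolution bound}
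\begin{equation}\label{eq:conv}
\inf_{\theta}\ \sum_{i=1}^n\int_0^1F_i^{-1}(1-\theta_i-\theta_0v)\dd v,
\end{equation}
where $\theta_0>0$ and $\theta_1,\dots,\theta_n\ge0$ add up to $1-\alpha$.

The couplings behind~\eqref{eq:conv} typically let all $n$ lines claim at once, which may be known to be impossible. To express such knowledge, \citet{Mohammed} generalised the mutual exclusivity (ME) of \citet{DD} as follows. Let $N=\{1,\dots,n\}$.

\begin{definition}
A family $\K\subseteq2^N$ of \emph{admissible patterns} contains all singletons and all subsets of its members. A non-negative random vector $X_N$ is \emph{$\K$-exclusive} if its active set $\A=\{i:X_i>0\}$ belongs to $\K$ almost surely.
\end{definition}

The \emph{cap} $\K=\{I:|I|\le c\}$ gives $(c+1)$-exclusivity, with ME for $c=1$ and joint exclusivity (JE) for $c=n-1$. Caps, and systems of caps on nested or disjoint groups of lines, are matroids. \citet{Mohammed} found the worst-case Tail Value-at-Risk (TVaR) under a cap and listed sharp VaR bounds as the first open problem.

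The two problems differ in kind. For TVaR, it is enough to choose which losses occur in the worst periods. For VaR, these losses must also be combined so that the total is large in \emph{each} such period. Every marginal then has to be divided among many overlapping patterns, and a proportional division can leave some pattern unable to reach the required total. We therefore ask: \emph{for which exclusivity constraints does the exact theory for decreasing densities survive, and what replaces~\eqref{eq:conv}?}

We make three contributions. First, we show that the replacement is
\begin{equation}\label{eq:intro}
\inf_{\theta}\ \max_{x\in\PP}\ \sum_{i=1}^n\int_0^{x_i}F_i^{-1}(1-\theta_i-\theta_0v)\dd v,
\end{equation}
where $\PP$ is the convex hull of the indicator vectors of the admissible patterns. This is the worst-case VaR for every matroid, provided that the marginals are admissible, their densities decrease beyond level $\alpha$, and $\alpha$ is at least an explicit level $\alpha_0$ (Theorem~\ref{thm:worst}). For a cap, $\alpha\ge\max_i\P(X_i>0)$ suffices. Without a condition on the level, the problem is NP-hard (Proposition~\ref{prop:hard}). Second, for matroids and severities whose densities decrease on $(0,\infty)$, we extend the Wang--Wang theorem to exclusive vectors and deduce the best-case VaR at every level (Theorems~\ref{thm:mix} and~\ref{thm:best}). Third, we prove a converse: apart from families whose patterns have at most two lines, matroids are the only families for which the constant-total criterion or the worst-case formula holds for all such severities (Theorem~\ref{thm:converse}).

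For a matroid and decreasing tail densities, \eqref{eq:intro} is also the worst-case VaR of $\max_{I\in\K}\sum_{i\in I}X_i$ over \emph{all} couplings, with no further condition on $\alpha$. Examples are the sum of the $c$ largest claims and the weight of a maximum spanning tree. Sharp results were known for the maximum \citep{LR}, for a single order statistic \citep{LSW} and for the sum. For general families, \citet{MN} and \citet{NST} bound expectations, and the inner maximum in~\eqref{eq:intro} has the form used in the latter paper. \citet{PARN} bound tail probabilities for discrete marginals by pseudopolynomial linear programmes. \citet{ZGDS} characterise matroids by a different property, namely that co-monotonicity minimises the expected optimal weight.

Section~\ref{sec:prelim} constructs the couplings that we need, and Section~\ref{sec:main} states the main results. Section~\ref{sec:further} treats a closed-form example, safest structures, low levels and thresholds. Section~\ref{sec:concl} lists what remains open. The longer proofs are in Appendix~\ref{app}.

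\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the pattern polytope}

Throughout, $X_N$ has marginals $F_1,\dots,F_n$ on $[0,\infty)$, and probability spaces are enlarged when further randomisation is needed. We write $\F_i=1-F_i$, $q_i=\F_i(0)$, $\tau=\sum_iq_i$ and $x(J)=\sum_{i\in J}x_i$. Let
\[
Q_i(u)=\inf\{z\ge0:\F_i(z)\le u\},\qquad u\ge0.
\]
Thus $Q_i(u)=F_i^{-1}(1-u)$ on $(0,1)$, $Q_i(0)$ is the right endpoint of $F_i$, and $Q_i(u)>0$ if and only if $u<q_i$. We call $F_i$ \emph{concave} if it is concave on $[0,\infty)$, that is, if it consists of a possible atom at zero and a non-increasing density on $(0,\infty)$. In that case $Q_i$ is convex.

For a level $\alpha\in(0,1)$ we put $\beta=1-\alpha$. If $F_i$ has a non-increasing density beyond $F_i^{-1}(\alpha)$, then $Q_i$ is convex on $(0,\beta)$. Let $\VaR_\alpha(Z)=F_Z^{-1}(\alpha)$ and $\VaR^+_\alpha(Z)=F_Z^{-1}(\alpha+)$. The range VaR is
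\[
R_{\alpha,\delta}(Z)=\frac1\delta\int_\alpha^{\alpha+\delta}F_Z^{-1}(u)\dd u\quad(0<\delta\le\beta),\qquad R_{\alpha,0}(Z)=\VaR_\alpha^+(Z).
\]
It decreases to $R_{\alpha,0}$ as $\delta\downarrow0$, and for $0<\delta<\beta$ it is continuous under weak convergence. The set of joint laws with the given marginals is weakly compact. So is its $\K$-exclusive part, because exclusivity confines $X_N$ to a closed set.

The \emph{pattern polytope} and its support function are
\[
\PP=\operatorname{conv}\{\one_I:I\in\K\},\qquad h(x)=\max_{I\in\K}x(I).
\]
If $X_N$ is $\K$-exclusive, then $h(X_N)=S$. If $0\le y\le x$ and $x\in\PP$, then $y\in\PP$. On an event of probability $t$, one can draw an admissible pattern that contains each line $i$ with unconditional probability $\lambda_i$ if and only if $\lambda\in t\PP$. In particular, a $\K$-exclusive vector exists if and only if $q\in\PP$ \citep{Mohammed}.

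The family $\K$ is a \emph{matroid} if, whenever $I,J\in\K$ and $|I|<|J|$, some element of $J\setminus I$ can be added to $I$ without leaving $\K$. Its rank function is $\varrho(J)=h(\one_J)$. The \emph{closure} of $J$ is its largest superset of the same rank, and a \emph{flat} is a set equal to its closure. A set $J$ is a \emph{separator} if $\varrho(J)+\varrho(N\setminus J)=\varrho(N)$; the rank of any set is then the sum of the ranks of its parts in $J$ and $N\setminus J$. For a matroid \citep{Edmonds},
\begin{equation}\label{eq:edmonds}
\PP=\{x\ge0:\ x(J)\le\varrho(J)\text{ for all }J\subseteq N\}.
\end{equation}
We refer to \citet{Schrijver} for these facts. Our results concern the following condition:
\begin{itemize}
\item[(M)] $\K$ is a matroid, or every member of $\K$ has at most two elements.
\end{itemize}

\subsection{Two coupling lemmas}

The first lemma balances losses that lie in a common window. It is the theorem of \citet{WW16}, stated with atoms at zero and with an inequality. Appendix~\ref{app} gives a short proof by extreme points.

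\begin{lemma}\label{lem:inner}
Finitely many concave distributions on $[0,1]$ whose means add up to at most one can be coupled so that their sum is at most one almost surely.
\end{lemma}

The second lemma shows that the same condition on the means allows every loss above the window to be matched with losses below it.

\begin{lemma}\label{lem:outer}
Let $g_1,\dots,g_k:\RR\to[0,\infty)$ be non-increasing, with
\[
\int_0^1g_j\le1,\qquad \eta_j:=\int_1^\infty g_j<\infty,\qquad\sum_{j=1}^k\int_0^1zg_j(z)\dd z\le1 .
\]
There is a measure of mass $\sum_j\eta_j$ on $\{z\in\RR^k:\sum_jz_j\ge1\}$ whose $j$-th marginal has, away from zero, a density bounded by $g_j\one_{\RR\setminus[0,1]}$. This marginal has no atom at zero if $\int_0^1g_j=1$.
\end{lemma}

\subsection{Cutting the pattern polytope}

Both lemmas involve a single linear condition on the means. When a polytope is cut by one inequality, the new vertices lie on its edges, and along an edge of a matroid polytope at most one line is exchanged for another. These two lines can be treated as one risk. The edge property is classical \citep{GGMS}, and \citet{RG} exploit it in a similar way for spanning trees with a budget.

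For $x\in\PP$, let $\K_x$ consist of the patterns whose indicator vectors lie in the smallest face of $\PP$ containing $x$, and put
\[
E_x=\bigl\{z\in\RR^n:\{i:z_i\ne0\}\in\K_x\bigr\}.
\]

\begin{proposition}\label{prop:cut}
Assume \textup{(M)} and let $x\in\PP$. Let $f_i:(0,\infty)\to[0,\infty)$, $i\in N$, be non-increasing and integrable, with $\int_0^1f_i=x_i$ and $\sum_i\int_0^1zf_i(z)\dd z\le1$.
\begin{itemize}
\item[(a)] There is a probability measure on $\{z\in E_x\cap[0,1]^n:z(N)\le1\}$ whose $i$-th marginal has density $f_i$ on $(0,1]$.
\item[(b)] Suppose that each $f_i$ is extended to a finite non-increasing function on $\RR$. There is a measure of mass $\sum_i\int_1^\infty f_i$ on $\{z\in E_x:z(N)\ge1\}$ whose $i$-th marginal has, away from zero, a density bounded by $f_i\one_{\RR\setminus[0,1]}$.
\end{itemize}
\end{proposition}

\begin{proof}
A line with $x_i=0$ belongs to no member of $\K_x$ and has $f_i=0$ on $(0,\infty)$, so it may be ignored. For the other lines, put $\mu_i=x_i^{-1}\int_0^1zf_i(z)\dd z\le\frac12$. Intersect the smallest face of $\PP$ containing $x$ with the half-space $\{y:\mu\cdot y\le1\}$. The point $x$ is a convex combination of vertices $y$ of this intersection. It suffices to construct measures on $E_x$ with the stated properties for the functions $f_i^y=(y_i/x_i)f_i$, and to average them.

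We claim that each $y$ lies on a segment $[\one_I,\one_J]$, possibly degenerate, with $I,J\in\K_x$, $|I\setminus J|\le1$ and $|J\setminus I|\le1$. If patterns have at most two elements, the half-space contains $\PP$, so $y$ is a vertex of the face. For a matroid, $y$ is a vertex of the face or lies on one of its edges $[\one_I,\one_J]$, say with $|I|\le|J|$. If $|I|<|J|$, an element can be moved from $J$ to $I$. If $|I|=|J|$, an element of $I\setminus J$ can be swapped with one of $J\setminus I$, by symmetric exchange \citep{Brualdi} in the matroid truncated to rank $|I|$. Either way we obtain $I',J'\in\K$ with $I'\ne I$ and $\one_{I'}+\one_{J'}=\one_I+\one_J$. Since the segment is an edge, $I'=J$, which proves the claim.

Form one group for each line of $I\cap J$ and, if $I\neq J$, one group consisting of $I\triangle J$. For each group, let $g$ be the sum of its functions $f_i^y$. Then $g$ is non-increasing and $\int_0^1g\le1$, with equality except possibly when the group is $I\triangle J$ and has one element. The numbers $\int_0^1zg(z)\dd z$ add up to $\mu\cdot y\le1$. Apply Lemma~\ref{lem:inner} or~\ref{lem:outer} to the groups, in the first case placing any missing mass at zero. When a group takes a value $z\ne0$, give this value to its member $i$ with probability $f_i^y(z)/g(z)$. Give the value zero to all remaining lines. The sum is unchanged, the marginals are as required, and the set of non-zero coordinates is $I$ or $J$.
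\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The worst case}

For $0\le\delta<\beta$, let $\Theta_\delta$ be the set of $\theta=(\theta_0,\dots,\theta_n)\ge0$ with $\theta_0>0$, $\theta_0\ge\delta$ and $\theta_0+\dots+\theta_n=\beta$. Define
\begin{equation}\label{eq:W}
\Psi(\theta,x)=\sum_{i\in N}\int_0^{x_i}Q_i(\theta_i+\theta_0v)\dd v,\qquad
W_\delta(\alpha)=\inf_{\theta\in\Theta_\delta}\max_{x\in\PP}\Psi(\theta,x).
\end{equation}
The function $\Psi$ is concave in $x$. It is convex in $\theta$ when the $Q_i$ are convex on $(0,\beta)$. For a matroid, let
\[
\alpha_0=\max\bigl\{q(J)/\varrho(J):\ J\text{ is a flat and not a separator}\bigr\},
\]
with $\alpha_0=0$ if there is no such flat.

\begin{theorem}\label{thm:worst}
Let $\alpha\in(0,1)$ and $0\le\delta<\beta$.
\begin{itemize}
\item[(a)] For every family $\K$ and every $X_N$, we have $R_{\alpha,\delta}(h(X_N))\le W_\delta(\alpha)$.
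\item[(b)] If \textup{(M)} holds and each $Q_i$ is convex on $(0,\beta)$, then some $X_N$ attains equality.
\item[(c)] In addition to the hypotheses of \textup{(b)}, suppose either that $\K$ is a matroid, $q\in\PP$ and $\alpha\ge\alpha_0$, or that $q\in\alpha\PP$. Then some $\K$-exclusive vector attains equality. In particular,
\[
\max\bigl\{\VaR_\alpha^+(S):X_N\text{ is $\K$-exclusive}\bigr\}=W_0(\alpha).
\]
\end{itemize}
\end{theorem}

No moments are assumed. After a regularisation, the proof reads the coupling off a saddle point $(\theta,x)$ of $\Psi$. The first-order conditions attach to each line a window $[a_i,a_i+L]$, with a width $L$ common to all lines. On an event of probability $\theta_0$, line $i$ claims with conditional probability $x_i$, all claims lie in their windows, and Proposition~\ref{prop:cut}(a) balances them. On an event of probability $\theta_i$, line $i$ lies above its window and the other active lines lie below theirs. Proposition~\ref{prop:cut}(b) ensures that the total is no smaller there.

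\begin{remark}\label{rm:worst}
\mbox{}
\begin{itemize}
\item[(1)] For a cap $2\le c\le n-1$, the flats that are not separators are the non-empty sets of fewer than $c$ lines. Hence $\alpha_0=\max_iq_i$. For ME, and for $\K=2^N$, we have $\alpha_0=0$. In the latter case $x=\one_N$ is optimal and we recover~\eqref{eq:conv}.
\item[(2)] For a matroid with $q\in\PP$, one can always arrange that $\alpha_0<1$. Suppose that $q(J)=\varrho(J)$ for a flat $J$ that is not a separator. Every $\K$-exclusive vector then has $|\A\cap J|=\varrho(J)$ almost surely. The class of exclusive vectors is therefore unchanged if $\K$ is replaced by the direct sum of its restriction to $J$ and its contraction by $J$. This matroid is strictly smaller, so finitely many replacements suffice.
\item[(3)] If the hypotheses also hold at some level below $\alpha$, then $W_0(\alpha)$ is the supremum of the lower quantile $\VaR_\alpha$ as well. Indeed, $\VaR^+_{\alpha'}\le\VaR_\alpha\le\VaR^+_\alpha$ for $\alpha'<\alpha$, and $W_0$ is finite and convex near $\alpha$, hence continuous.
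\end{itemize}
\end{remark}

\subsection{Exclusive joint mixes and the best case}

A \emph{joint mix} is a random vector whose sum is almost surely constant. Under (M), concave marginals admit an exclusive joint mix as soon as they admit an exclusive coupling and, separately, a joint mix.

\begin{theorem}\label{thm:mix}
Assume \textup{(M)}, let the $F_i$ be concave with $q\in\PP$, and let $s\ge0$. A $\K$-exclusive vector with $S\le s$ almost surely exists if and only if
\[
\max_{i\in N}Q_i(0)\le s\qquad\text{and}\qquad\sum_{i\in N}\E[X_i]\le s.
\]
In particular, a $\K$-exclusive joint mix exists if and only if
\begin{equation}\label{eq:mean}
\max_{i\in N}Q_i(0)\le\sum_{i\in N}\E[X_i]<\infty.
\end{equation}
\end{theorem}

\begin{proof}
Necessity and the case $s=0$ are clear. For $s>0$, apply Proposition~\ref{prop:cut}(a) with $x=q$ and $f_i(z)=sF_i'(sz)$, and multiply by $s$. For the last statement, take $s=\E[S]$.
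\end{proof}

\begin{theorem}\label{thm:best}
Assume \textup{(M)} and let the $F_i$ be concave with $q\in\PP$. For every $\alpha\in(0,1)$, the minimum of $\VaR_\alpha(S)$ over the $\K$-exclusive vectors is
\begin{equation}\label{eq:best}
\min_{\lambda\in\beta\PP,\ q-\lambda\in\alpha\PP}\ \max\Bigl\{\max_{i\in N}Q_i(\lambda_i),\ \frac1\alpha\sum_{i\in N}\int_{\lambda_i}^{q_i}Q_i(u)\dd u\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The feasible set is compact, and the objective is lower semicontinuous and finite at $\lambda=\beta q$. Hence the minimum exists and is finite.

Let $X_N$ be $\K$-exclusive and $s=\VaR_\alpha(S)$. Choose $B\subseteq\{S\le s\}$ with $\P(B)=\alpha$. The vector with components $\lambda_i=\P(\{X_i>0\}\setminus B)$ is feasible. Since $\F_i(s)\le\lambda_i$, we have $Q_i(\lambda_i)\le s$. Line $i$ claims on a part of $B$ of probability $q_i-\lambda_i$, so $\E[X_i\one_B]\ge\int_{\lambda_i}^{q_i}Q_i$. These expectations add up to at most $\alpha s$. Thus~\eqref{eq:best} is at most $s$.

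Conversely, let $\lambda$ be a minimiser with value $s$. On an event of probability $\beta$, draw a pattern with inclusion probabilities $\lambda$, and give line $i$ the losses $Q_i(u)$, $u\in(0,\lambda_i)$. The conditional marginals left for the complement are concave. Their claim probabilities form the vector $(q-\lambda)/\alpha\in\PP$, and their right endpoints and total mean are at most $s$. Theorem~\ref{thm:mix} couples them exclusively with $S\le s$, whence $\VaR_\alpha(S)\le s$.
\end{proof}

\subsection{The necessity of the matroid condition}

Condition (M) describes exactly the scope of Theorems~\ref{thm:worst}(b) and~\ref{thm:mix}.

\begin{theorem}\label{thm:converse}
Fix $\alpha\in(0,1)$. For a family $\K$ of admissible patterns, the following are equivalent:
\begin{itemize}
\item[(a)] $\K$ satisfies \textup{(M)};
\item[(b)] all concave marginals that satisfy $q\in\PP$ and~\eqref{eq:mean} admit a $\K$-exclusive joint mix;
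\item[(c)] for all concave marginals, the supremum of $\VaR^+_\alpha(h(X_N))$ over all couplings is $W_0(\alpha)$.
\end{itemize}
If $\alpha\ge\frac12$, they are also equivalent to:
\begin{itemize}
\item[(d)] for all concave marginals with $q\in\alpha\PP$, the supremum of $\VaR^+_\alpha(S)$ over the $\K$-exclusive vectors is $W_0(\alpha)$.
\end{itemize}
When \textup{(M)} fails, there are counterexamples with uniform severities.
\end{theorem}

\section{Further Discussion}\label{sec:further}

\subsection{A closed form}

Let $\K$ be a matroid of rank $c$, and let $\F_i=q_i\F_Y$ with $q_i>0$ and a common concave severity law $F_Y$. Suppose that $cq/\tau\in\PP$. For a cap, this means $\max_iq_i\le\tau/c$. Then
\[
\Psi(\theta,x)=\sum_{i\in N}q_i\int_0^{x_i/q_i}Q_Y(\theta_i/q_i+\theta_0v)\dd v .
\]
Fix $t=\beta-\theta_0$. By Jensen's inequality, $x=cq/\tau$ maximises $\Psi$ when $\theta_i=tq_i/\tau$ for all $i$, and these $\theta_i$ minimise $\Psi$ when $x=cq/\tau$. Hence
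\begin{equation}\label{eq:pooled}
W_0(\alpha)=\inf_{0\le t<\beta}\ c\int_0^1Q_Y\Bigl(\frac{t+c(\beta-t)v}{\tau}\Bigr)\dd v .
\end{equation}

\begin{example}
Let $\F_Y(z)=(1+z)^{-2}$, $c\ge2$ and $c\beta\le\tau$. The expression minimised in~\eqref{eq:pooled} equals
\[
\frac{2c\sqrt\tau}{\sqrt t+\sqrt{c\beta-(c-1)t}}-c,
\]
and on $[0,\beta]$ it is smallest at $t=\beta/(c-1)$. Therefore
\[
W_0(\alpha)=2\sqrt{\tau(c-1)/\beta}-c .
\]
For an admissible cap, the worst-case TVaR of \citet{Mohammed} is $2\sqrt{\tau c/\beta}-c$. Table~\ref{tab} compares the bounds for ten identical lines. There~\eqref{eq:best} is minimised by $\lambda_i=c\beta/10$ and equals $\sqrt{\tau/(c\beta)}-1$. Allowing at most two claims reduces the range of the VaR to about a quarter of its unconstrained length.

\begin{table}[ht]
\centering
\caption{Sharp bounds at level $0.99$ for ten lines with claim probability $0.15$ and Pareto severities of index two, when at most $c$ lines claim together.}\label{tab}
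\medskip
\begin{tabular}{lrrr}
\hline
Cap & Best-case VaR & Worst-case VaR & Worst-case TVaR\\
\hline
$c=10$ (none) & 2.87 & 63.48 & 67.46\\
$c=9$ (JE) & 3.08 & 60.28 & 64.48\\
$c=5$ & 4.48 & 43.99 & 49.77\\
$c=3$ & 6.07 & 31.64 & 39.43\\
$c=2$ & 7.66 & 22.49 & 32.64\\
\hline
\end{tabular}
\end{table}
\end{example}

\subsection{Safest structures beyond mutual exclusivity}

For $\tau\le1$, ME minimises the aggregate in convex order \citep{DD}. Suppose instead that $\tau>1$ and that the marginals are concave with finite means. With $\Pi_Z(d)=\E[(Z-d)_+]$, every coupling satisfies
\begin{equation}\label{eq:SL}
\Pi_S(d)\ge\max\Bigl\{\E[S]-d,\ \sum_{i\in N}\Pi_{X_i}(d)\Bigr\},\qquad d\ge0.
\end{equation}
The function $d\mapsto\sum_i\E[\min\{X_i,d\}]$ is concave and bounded, with slope $\tau$ at zero. It therefore has a unique positive fixed point $d^*$, and the numbers $p_i=\F_i(d^*)$ satisfy $p(N)<1$. Unconstrained minima in convex order for decreasing densities go back to \citet{WW11} and \citet{JHW}. Theorem~\ref{thm:mix} decides when the minimum is compatible with exclusivity.

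\begin{corollary}
Assume \textup{(M)}, and let the $F_i$ be concave with finite means and $\tau>1$. Some $\K$-exclusive vector attains~\eqref{eq:SL} for all $d\ge0$ if and only if $q-p\in(1-p(N))\PP$. Its aggregate is then smallest in convex order among all couplings.
\end{corollary}

\begin{proof}
Equality at $d^*$ gives $(S-d^*)_+=\sum_i(X_i-d^*)_+$ almost surely, so a loss above $d^*$ always occurs alone. The event that no loss exceeds $d^*$ then has probability $1-p(N)$, and line $i$ claims on a part of it of probability $q_i-p_i$. This proves necessity.

Conversely, let the losses above $d^*$ occur alone, on disjoint events. The conditional marginals on the complement are concave, their right endpoints are at most $d^*$, and their total mean is $(d^*-d^*p(N))/(1-p(N))=d^*$. Theorem~\ref{thm:mix} gives an exclusive coupling with $S=d^*$ there. Hence $\Pi_S(d)$ equals the first term in~\eqref{eq:SL} for $d\le d^*$ and the second for $d\ge d^*$.
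\end{proof}

For ten lines with claim probability $0.15$ and unit-mean exponential severities, $d^*\approx0.874$ and $p(N)\approx0.626$. The condition holds exactly for the caps $c\ge3$. The safest aggregate has variance $0.86$, compared with $1.75$ for the safest structure with independent severities in \citet{Mohammed}.

\subsection{Low levels}

If $q_i>\alpha$, line $i$ must claim in some of the worst periods. It may then displace a line with larger losses, and this changes the nature of the problem.

\begin{proposition}\label{prop:hard}
Consider a cap $c\ge\tau$ and severities that are uniform on intervals $(0,\ell_i)$, with all data rational. It is NP-hard to decide, given $\alpha$ and $s$, whether some exclusive vector has $\VaR^+_\alpha(S)\ge s$. Moreover, for $\alpha<\max_iq_i$, the worst case can be strictly smaller than $W_0(\alpha)$.
\end{proposition}

\subsection{Exclusivity above thresholds}

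Let the constraint apply to the exceedances $\{Z_i>l_i\}$ of losses $Z_i$, which may now be continuous. The excesses $X_i=(Z_i-l_i)_+$ are then $\K$-exclusive. If they satisfy the hypotheses of Theorem~\ref{thm:worst}(c), the worst-case VaR of the total excess is exactly $W_0(\alpha)$. If also $q_i<\alpha$ for all $i$, the ground-up total satisfies
\begin{equation}\label{eq:ground}
W_0(\alpha)+\sum_{i\in N}F_{Z_i}^{-1}(\alpha-q_i)\ \le\ \sup\VaR^+_\alpha\Bigl(\sum_{i\in N}Z_i\Bigr)\ \le\ W_0(\alpha)+\sum_{i\in N}l_i .
\end{equation}
The upper bound follows from $Z_i\le l_i+X_i$. For the lower bound, take an extremal $X_N$ and an event of probability $\beta$ on which $S\ge W_0(\alpha)$. On this event, give each line that does not exceed its threshold its largest sub-threshold values. The gap in~\eqref{eq:ground} is $O(1-\alpha)$ if each density is bounded away from zero just below $l_i$.

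\section{Conclusions}\label{sec:concl}

For decreasing densities, the exact theory of VaR aggregation extends to matroid constraints on the claim pattern. The worst case is the saddle value~\eqref{eq:W} at levels $\alpha\ge\alpha_0$, and it requires monotonicity only in the tail. The best case is the convex programme~\eqref{eq:best} at every level, for concave marginals. Among families that allow three simultaneous claims, the worst-case formula characterises matroids.

We have not closed the gap in~\eqref{eq:ground}. We also do not know whether the worst case under JE is tractable below $\alpha_0$, since the proof of Proposition~\ref{prop:hard} uses a cap near $n/2$. For families that violate (M), the bound $W_0(\alpha)$ remains valid, and the size of its error is open.

\appendix
\section{Proofs}\label{app}

\subsection{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
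Write $\mathrm U(a,b)$ for the uniform law, a point mass if $a=b$. If the total mean is $1-\gamma$, append two copies of $\mathrm U(0,\gamma)$. It is thus enough to prove $\mathcal C\subseteq\mathcal J$. Here $\mathcal C$ is the set of $k$-tuples of concave laws on $[0,1]$ with total mean one, and $\mathcal J$ is the set of $k$-tuples of laws on $[0,1]$ that can be coupled with sum one. The set $\mathcal J$ is convex and weakly compact.

We use a known fact: uniform laws on intervals of lengths $u_j$ admit a joint mix if $\max_ju_j\le\frac12\sum_ju_j$. To see this, choose vectors $v_j\in\RR^3$ of lengths $u_j/2$ with sum zero. If $\omega$ is uniform on the unit sphere, the variables $v_j\cdot\omega$ have laws $\mathrm U(-u_j/2,u_j/2)$ and sum zero.

Suppose that $\mathcal C\not\subseteq\mathcal J$. By separation, there is a continuous affine functional $\Lambda$ with $\Lambda\le0$ on $\mathcal J$ and $\Lambda^*=\sup_{\mathcal C}\Lambda>0$. By Khinchine's representation, the concave laws on $[0,1]$ are the mixtures $\int\mathrm U(0,t)\,\pi(\mathrm dt)$ over $t\in[0,1]$. So $\mathcal C$ is a continuous affine image of the compact convex set of tuples $(\pi_1,\dots,\pi_k)$ with $\sum_j\int t\,\pi_j(\mathrm dt)=2$, and $\Lambda^*$ is attained at an extreme point of this set. At an extreme point, the supports of the $\pi_j$ have at most $k+1$ points in total \citep[cf.][]{Dubins}. Otherwise, $k+2$ pieces of positive mass could be reweighted in two opposite directions while preserving the $k+1$ linear constraints.

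Let $G\in\mathcal C$ be the resulting maximiser. If all $\pi_j$ are point masses, then $G\in\mathcal J$ by the fact above, which is impossible. After relabelling, therefore,
\[
G_j=\mathrm U(0,t_j)\quad(j<k),\qquad G_k=w\,\mathrm U(0,r)+(1-w)\,\mathrm U(0,r'),
\]
with $0<w<1$ and $0\le r<r'\le1$. Put $T=\sum_{j<k}t_j$ and $e=(1-w)(r'-r)$. Then
\[
T+r=2-e,\qquad T\ge1,\qquad e\le1-w.
\]

We claim that there are numbers $u_j$, $j<k$, with
\[
wt_j\le u_j\le\min\{t_j,1-e\},\qquad\sum_{j<k}u_j=T-e.
\]
Each interval is non-empty because $w\le1-e$. The lower endpoints add up to $wT\le T-e$. The upper endpoints add up to at least $T-e$. This is clear if at most one $t_j$ exceeds $1-e$, and otherwise their sum is at least $2-2e\ge T-e$. The claim follows.

Let $G'_j=\mathrm U(t_j-u_j,t_j)$ for $j<k$ and $G'_k=\mathrm U(0,r)$. The lengths of these intervals add up to $2-2e$. None exceeds $1-e$, as $r=2-e-T\le1-e$. The means add up to $(T+e+r)/2=1$. Hence $G'\in\mathcal J$.

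Define $G''$ by $G=wG'+(1-w)G''$. Since $u_j\ge wt_j$, each $G''_j$ is a concave probability law, and the total mean is again one. Thus $G''\in\mathcal C$, and
\[
\Lambda^*=w\Lambda(G')+(1-w)\Lambda(G'')\le(1-w)\Lambda^*,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $T=\{i:\eta_i>0\}$, which we may assume non-empty, and put $r_i=g_i(1)>0$ for $i\in T$. Call $j$ \emph{full} if $\int_0^1g_j=1$. Put $p_j=1/g_j(0)$ if $j$ is full and $p_j=0$ otherwise.

\emph{Step 1: a choice of rates.} Consider the law with density $g_j$ on $(0,1]$ and its remaining mass at zero. Let $\phi_j$ be its quantile function and $\mu_j$ its mean. Since $g_j$ is non-increasing, $\phi_j(u)\ge p_ju$ for all $j$, and $\phi_j(u)\ge1-(1-u)/r_j$ for $j\in T$.

Let $\xi\ge0$ vanish outside $T$ and have sum one. Integrate the first bound over $(0,1-\xi_j)$ and the second over $(1-\xi_j,1)$. This gives
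\[
2\mu_j\ge p_j(1-\xi_j)^2+2\xi_j-\xi_j^2/r_j,
\]
where the last term is omitted for $j\notin T$. Summing and using $\sum_j\mu_j\le1$, we obtain
\begin{equation}\label{eq:quad}
\sum_jp_j(1-\xi_j)^2\le\sum_{i\in T}\xi_i^2/r_i .
\end{equation}
The left-hand side is $\sum_{i,l\in T}H_{il}\xi_i\xi_l$, where $H_{il}=\sum_{j\notin\{i,l\}}p_j$.

Let $H'$ be the symmetric non-negative matrix with entries $\sqrt{r_ir_l}\,H_{il}$. Its spectral radius is the maximum of its Rayleigh quotient over non-negative vectors, which is at most one by~\eqref{eq:quad}. Adding the Perron vectors of its irreducible diagonal blocks gives a strictly positive $y$ with $H'y\le y$. The numbers $w_i=\sqrt{r_i}\,y_i>0$ then satisfy
\begin{equation}\label{eq:rates}
\sum_{j\ne i}p_j\sum_{l\in T\setminus\{j\}}w_l=\sum_{l\in T}H_{il}w_l\le\frac{w_i}{r_i},\qquad i\in T.
\end{equation}

\emph{Step 2: the measure.} For each $i\in T$, take a copy of the interval $(0,\eta_i/w_i)$ with the measure $w_i\dd t$. Put
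\[
\sigma_j(t)=\sum_{l\in T\setminus\{j\}}\min\{w_lt,\eta_l\}.
\]
Map the point $t$ of the $i$-th interval to the vector $z$ determined by
\[
\int_1^{z_i}g_i=w_it,\qquad\int_{z_j}^0g_j=\sigma_j(t)\ \text{ for full }j\ne i,\qquad z_j=0\ \text{ for all other }j\ne i.
\]
Monotonicity gives $z_i\ge1+w_it/r_i$ and $z_j\ge-p_j\sigma_j(t)$. Hence $\sum_jz_j\ge1$ by~\eqref{eq:rates}.

The image measure has mass $\sum_i\eta_i$. For $j\in T$, the $j$-th interval contributes the density $g_j$ on $(1,\infty)$ to the $j$-th marginal. On the union of the other intervals, $\sigma_j(t)$ is the total mass of the points with parameter at most $t$. It is therefore distributed according to Lebesgue measure on $(0,\sum_{l\ne j}\eta_l)$. If $j$ is full, these intervals thus contribute the density $g_j$ on an interval to the left of zero. Otherwise they contribute only an atom at zero.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

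\begin{proof}[Proof of Theorem~\ref{thm:worst}\textup{(a)}]
We adapt the trimming of upper tails that underlies the convolution bound \citep{ELW,BLLW}. Let $Z=h(X_N)$, and let $I\in\K$ be a random pattern attaining this maximum. Choose uniform variables $V,U_1,\dots,U_n$ on $(0,1)$ with $Z=F_Z^{-1}(V)$ and $X_i=Q_i(U_i)$ almost surely.

Fix $\theta\in\Theta_\delta$. The event $\{V>\alpha\}\cap\bigcap_i\{U_i>\theta_i\}$ has probability at least $\theta_0$. Let $B$ be a part of it of probability $\theta_0$, and put $x_i=\P(i\in I\mid B)$, so that $x\in\PP$. Since $V>\alpha$ on $B$,
\[
\E[Z\mid B]\ge R_{\alpha,\theta_0}(Z)\ge R_{\alpha,\delta}(Z).
\]
The event $B\cap\{i\in I\}$ has probability $\theta_0x_i$, and $U_i>\theta_i$ on it. Therefore
\[
\E[Z\mid B]\le\frac1{\theta_0}\sum_{i\in N}\int_{\theta_i}^{\theta_i+\theta_0x_i}Q_i(u)\dd u=\Psi(\theta,x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}\textup{(b),(c)}]
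We take $\delta>0$ until the last step, so that $\Theta_\delta$ is compact.

\emph{Step 1: regularisation.} Let $0<\varepsilon<\beta$. Let $Q_i^\varepsilon$ equal $Q_i$ on $[\varepsilon,\beta)$, the right tangent to $Q_i$ at $\varepsilon$ on $[0,\varepsilon]$, and the constant $Q_i(\beta-)$ on $[\beta,\infty)$. Define $\Psi^\varepsilon$ and $W^\varepsilon$ from these functions as in~\eqref{eq:W}.

As $\varepsilon\downarrow0$, we have $Q_i^\varepsilon\uparrow Q_i$ on $(0,\beta)$, so $W^\varepsilon$ increases to a limit $W^*\le W_\delta(\alpha)$. The sets $\{\theta\in\Theta_\delta:\max_x\Psi^\varepsilon(\theta,x)\le W^*\}$ are non-empty, compact and nested. At a common point, $\max_x\Psi(\theta,x)\le W^*$ by monotone convergence. Hence $W^\varepsilon\uparrow W_\delta(\alpha)$.

Now put
\[
\widetilde Q_i(u)=Q_i^\varepsilon(u)+\varepsilon(\beta-u),\qquad u\ge0,
\]
and define $\widetilde\Psi$ and $\widetilde W\ge W^\varepsilon$ accordingly. Each $\widetilde Q_i$ is continuous and convex, has slopes at most $-\varepsilon$, and is positive on $[0,\beta)$. On $(0,\beta)$, it is at most $Q_i+\varepsilon$. The image of Lebesgue measure on $(0,\infty)$ under $\widetilde Q_i$ has a bounded non-increasing density $\psi_i$ on $\RR$.

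\emph{Step 2: the saddle point.} The function
\[
\widetilde\Psi(\theta,x)=\frac1{\theta_0}\sum_{i\in N}\int_{\theta_i}^{\theta_i+\theta_0x_i}\widetilde Q_i(u)\dd u
\]
is continuously differentiable, convex in $\theta$ and concave in $x$. By the minimax theorem, it has a saddle point $(\theta,x)\in\Theta_\delta\times\PP$, with value $\widetilde W$. Put
\[
a_i=\widetilde Q_i(\theta_i+\theta_0x_i),\qquad b_i=\widetilde Q_i(\theta_i),\qquad D=\widetilde W-a\cdot x.
\]
The partial derivatives at this point are
\[
\frac{\partial\widetilde\Psi}{\partial x_i}=a_i,\qquad
\frac{\partial\widetilde\Psi}{\partial\theta_i}=-\frac{b_i-a_i}{\theta_0}\quad(i\in N),\qquad
\frac{\partial\widetilde\Psi}{\partial\theta_0}=-\frac D{\theta_0}.
\]
Optimality in $x$ means that $x$ maximises $a\cdot y$ over $y\in\PP$. The maximisers form a face, so
\begin{equation}\label{eq:face}
a(I)=a\cdot x\qquad\text{for all }I\in\K_x.
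\end{equation}
Moreover, $x\ne0$. Otherwise $a_i=\widetilde Q_i(\theta_i)>0$ for all $i$, and zero would not be a maximiser. Hence $L=\max\{D,\max_i(b_i-a_i)\}$ is positive.

By optimality in $\theta$, any coordinate that exceeds its lower bound has the smallest partial derivative. That is,
\begin{equation}\label{eq:kkt}
b_i-a_i=L\ \text{ if }\theta_i>0,\qquad D=L\ \text{ if }\theta_0>\delta.
\end{equation}

\emph{Step 3: the worst periods.} Let $f_i(z)=(L/\theta_0)\,\psi_i(a_i+Lz)$ for $z\in\RR$. By~\eqref{eq:kkt}, either $a_i+L=b_i$, or $\theta_i=0$ and $a_i+L\ge\widetilde Q_i(0)$. In both cases the set $\{u>0:\widetilde Q_i(u)>a_i+L\}$ has length $\theta_i$. Consequently
\[
\int_0^1f_i=x_i,\qquad\int_1^\infty f_i=\frac{\theta_i}{\theta_0},\qquad\sum_{i\in N}\int_0^1zf_i(z)\dd z=\frac DL\le1.
\]
Let $\nu_{\mathrm{in}}$ and $\nu_{\mathrm{out}}$ be the measures given by parts (a) and (b) of Proposition~\ref{prop:cut}. Take disjoint events $A_{\mathrm{in}}$ and $A_{\mathrm{out}}$ of probabilities $\theta_0$ and $\sum_{i\in N}\theta_i$. Their union $A$ has probability $\beta$. On them, distribute a vector $z$ according to $\theta_0\nu_{\mathrm{in}}$ and $\theta_0\nu_{\mathrm{out}}$, respectively. Let $I=\{i:z_i\ne0\}\in\K_x$ and, using~\eqref{eq:face}, put
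\[
\widetilde Z=\sum_{i\in I}(a_i+Lz_i)=a\cdot x+Lz(N).
\]
On $A_{\mathrm{in}}$, the variable $\widetilde Z$ is at most $a\cdot x+L$ and has conditional mean $a\cdot x+D=\widetilde W$. On $A_{\mathrm{out}}$, it is at least $a\cdot x+L$. It follows that
\begin{equation}\label{eq:low}
\E[\widetilde Z\mid B]\ge\widetilde W\qquad\text{for all }B\subseteq A\text{ with }\P(B)=\delta.
\end{equation}
Indeed, if $\theta_0=\delta$, the left-hand side is smallest for $B=A_{\mathrm{in}}$. If $\theta_0>\delta$, then $D=L$, so $\widetilde Z=\widetilde W$ on $A_{\mathrm{in}}$ and $\widetilde Z\ge\widetilde W$ on $A$.

We now return to the original marginals. Let $A_i=A\cap\{i\in I\}$ and $\lambda_i=\P(A_i)\le\beta$. On $A_i$, the law of $a_i+Lz_i$ has density at most $\psi_i$. So we may write $a_i+Lz_i=\widetilde Q_i(V_i)$ there, where $G_i(v)=\P(A_i\cap\{V_i\le v\})$ is continuous and $G_i(v)\le v$. The variable $U_i=G_i(V_i)$ is uniform on $(0,\lambda_i)$ given $A_i$, and $U_i\le V_i$. Hence
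\begin{equation}\label{eq:Z}
Z:=\sum_{i\in I}Q_i(U_i)\ge\widetilde Z-n\varepsilon\qquad\text{on }A.
\end{equation}

\emph{Step 4: the other periods.} For (b), let $U_i$ be uniform on $(\lambda_i,1)$ outside $A_i$, and put $X_i=Q_i(U_i)$. Then $X_i\sim F_i$ and $h(X_N)\ge Z$ on $A$.

For (c), we first modify the pattern on $A$. Remove $i$ from $I$ wherever $U_i\ge q_i$. This does not change $Z$, and afterwards $\lambda\le q$. Next, for $i=1,\dots,n$ in turn, add $i$ to $I$ on as large a part of $A\cap\{i\notin I,\ I\cup\{i\}\in\K\}$ as the restriction $\lambda_i\le q_i$ allows. On that part, take $U_i$ uniform between the old and new values of $\lambda_i$. This can only increase $Z$. We claim that now
\begin{equation}\label{eq:rest}
q-\lambda\in\alpha\PP.
\end{equation}
If $q\in\alpha\PP$, this follows from $0\le q-\lambda\le q$. Otherwise $\K$ is a matroid, $q\in\PP$ and $\alpha\ge\alpha_0$. Let $T=\{i:\lambda_i<q_i\}$. A line of $T$ was added wherever possible, and the pattern only grew afterwards. So $T$ lies in the closure of $I$ almost surely on $A$. By~\eqref{eq:edmonds}, it suffices to show that $(q-\lambda)(J)\le\alpha\varrho(J)$ whenever $J$ is the closure of a subset of $T$. If $J$ is not a separator, then $q(J)\le\alpha_0\varrho(J)\le\alpha\varrho(J)$. If $J$ is a separator, then $|I\cap J|=\varrho(J)$ on $A$, because $J$ lies in the closure of $I$. In that case $\lambda(J)=\beta\varrho(J)$, and $q(J)\le\varrho(J)$ gives the inequality. This proves~\eqref{eq:rest}.

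Outside $A$, draw an admissible pattern $I$ with inclusion probabilities $q-\lambda$, and let $U_i$ be uniform on $(\lambda_i,q_i)$ where $i\in I$. Wherever $i\notin I$, inside or outside $A$, let $U_i$ be uniform on $(q_i,1)$. Then $X_i=Q_i(U_i)$ defines a $\K$-exclusive vector with marginals $F_i$, and $h(X_N)=S=Z$ on $A$.

\emph{Step 5: limits.} For $0<u<\beta$, the $(\alpha+u)$-quantile of $h(X_N)$ is at least its conditional $(u/\beta)$-quantile given $A$. By~\eqref{eq:low} and~\eqref{eq:Z}, both constructions therefore give
\[
R_{\alpha,\delta}(h(X_N))\ge\widetilde W-n\varepsilon\ge W^\varepsilon-n\varepsilon.
\]
Let $\varepsilon\downarrow0$ along a weakly convergent subsequence. The limit $X^{\delta}$ satisfies $R_{\alpha,\delta}(h(X^\delta))\ge W_\delta(\alpha)$, and it is $\K$-exclusive in case (c). With part (a), this settles the case $\delta>0$.

Finally, let $X^0$ be a weak limit point of $X^\delta$ as $\delta\downarrow0$. It is again $\K$-exclusive in case (c). For $0<\delta\le\delta'<\beta$,
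\[
R_{\alpha,\delta'}(h(X^\delta))\ge W_\delta(\alpha)\ge W_0(\alpha).
\]
Letting $\delta\downarrow0$ and then $\delta'\downarrow0$ gives $\VaR_\alpha^+(h(X^0))\ge W_0(\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Theorems~\ref{thm:worst} and~\ref{thm:mix} show that (a) implies the other statements. Suppose that (M) fails.

\emph{Step 1: an obstruction.} Call a pair $(I,J)$ of admissible patterns \emph{blocked} if $|I|\ge3$, $|I\setminus J|\ge2$, $|J\setminus I|=1$, and $J\cup\{i\}\notin\K$ for all $i\in I\setminus J$. We show that a blocked pair exists. This is close to the local characterisation of matroids in \citet{TT}.

Assume that there is none. Let $T$ be an admissible triple and $j\notin T$. Since $(T,\{j\})$ is not blocked, $\{j,t\}\in\K$ for some $t\in T$. For every such $t$, the pair $(T,\{j,t\})$ is not blocked, so $\{j,t\}$ extends to an admissible triple by a second element of $T$.

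As $\K$ is not a matroid, there are $I,J\in\K$ with $|I\setminus J|=2$ and $|J\setminus I|=1$ such that no element of $I\setminus J$ can be added to $J$ \citep[Theorem~39.1]{Schrijver}. This pair is not blocked, so we may write $I=\{1,2\}$ and $J=\{3\}$. An admissible triple exists because (M) fails. The preceding paragraph yields an admissible triple containing $1$, and then one containing $1$ and $2$. The latter cannot contain $3$, so $3$ forms an admissible triple with two of its elements. Then $\{1,3\}$ or $\{2,3\}$ is admissible, a contradiction.

\emph{Step 2: failure of (b).} Let $(I,J)$ be blocked, with $1,2\in I\setminus J$, and put $x=\frac45\one_I+\frac15\one_J$. Let line $i$ have claim probability $x_i$ and severity uniform on $(0,\ell_i)$, where $\ell_1=\ell_2=1$ and
\[
\ell_i=\kappa:=\frac{2}{4(|I|-2)+|J|},\qquad i\ne1,2.
\]
Since $|J|\le|I|-1\le2(|I|-2)$, we have $\kappa|J|\le\frac23$. Also $\sum_i\ell_ix_i=2$, so the total mean is one and~\eqref{eq:mean} holds.

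In a $\K$-exclusive vector, the lines of $I\cap J$ always claim, and the lines outside $I\cup J$ never do. With probability $\frac15$ the line of $J\setminus I$ claims, and the active set must then be $J$. On this event $S\le\kappa|J|<1$. So there is no exclusive joint mix.

\emph{Step 3: failure of (c) and (d).} Keep these severities and take $q=\beta x$. If $\alpha\ge\frac12$, then $q\in\alpha\PP$. For $x_i>0$ we have $Q_i(u)\ge\ell_i(1-u/(\beta x_i))$. Thus, for every $\theta\in\Theta_0$,
\[
\Psi(\theta,x)\ge\sum_{i:\,x_i>0}\ell_i\Bigl(x_i-\frac{\theta_i}\beta-\frac{\theta_0x_i}{2\beta}\Bigr)\ge2-\frac{\theta_0+\dots+\theta_n}{\beta}=1,
\]
and $W_0(\alpha)\ge1$.

The functional $\VaR^+_\alpha=\inf_{0<\delta<\beta}R_{\alpha,\delta}$ is upper semicontinuous, so the suprema in (c) and (d) are attained. If either equalled $W_0(\alpha)$, some coupling would have $\P(h(X_N)\ge1)\ge\beta$. But $h(X_N)\le S$ and $\E[S]=\beta$. Hence $h(X_N)=S=1$ on an event of probability $\beta$, and $S=0$ elsewhere. The equality $h(X_N)=S$ forces $\A\in\K$. Conditioning on this event would give an exclusive joint mix with the marginals of Step~2, which is impossible.
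\end{proof}

\subsection{Proof for Section~\ref{sec:further}}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We reduce from the NP-complete partition problem \citep{Karp}. Given positive integers $v_1,\dots,v_k$ with even sum $V$, it asks whether some subset has sum $V/2$. Put
\[
c=k+1,\qquad M=V+1,\qquad\beta=\frac1{2c^2M},\qquad s=cM-\frac{V+1}2.
\]
Line $i\le k$ has claim probability $1-\beta/2$ and $\ell_i=M-v_i$. There are $c$ further lines, each with claim probability $1/c$ and $\ell_i=M$; for these put $v_i=0$. Then $\tau\le c$, and every exclusive vector satisfies $S\le cM-v(\A)$. On any event $A$ of probability $\beta$, each line $i\le k$ claims with conditional probability at least $\frac12$, so
\begin{equation}\label{eq:forced}
\E[v(\A)\mid A]\ge V/2.
\end{equation}

If $\VaR^+_\alpha(S)\ge s$, choose such an event $A\subseteq\{S\ge s\}$. The integer $v(\A)$ is at most $V/2$ on $A$. By~\eqref{eq:forced} it equals $V/2$ there, so a partition exists.

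Conversely, let $J\subseteq\{1,\dots,k\}$ have $v(J)=V/2$. On two disjoint events of probability $\beta/2$, let $J$ and $\{1,\dots,k\}\setminus J$ claim, respectively. Complete both patterns to size $c$ with further lines, and give every line its largest losses on these events. Each such loss is at least $\ell_i-cM\beta$, so $S\ge cM-V/2-c^2M\beta=s$. On the remaining event, let lines $1,\dots,k$ all claim. The unused claim probabilities of the further lines add up to $1-\beta(c-k/2)\le\alpha$, so these lines can be made mutually exclusive there. The resulting vector respects the cap and has $\VaR_\alpha^+(S)\ge s$.

Finally, \eqref{eq:forced} gives $\VaR_\alpha^+(S)\le cM-V/2\le cM-1$ for every exclusive vector. On the other hand, making the $c$ further lines co-monotonic gives $\VaR^+_\alpha(h(X_N))\ge cM-\frac12$. Hence $W_0(\alpha)\ge cM-\frac12$ by Theorem~\ref{thm:worst}(a), which proves the last assertion.
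\end{proof}

\end{document}
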